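\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}

\title{A Counting Proof that Randomized Projections Detect Sparse Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A few faulty measurements can ruin the least squares solution of a large linear system. Haddock and Needell proposed to find them by running several rounds of the randomized Kaczmarz method and recording the largest residuals, and they bounded the probability of success from below. We give a shorter proof of their guarantees, with the same hypotheses and constants. It consists of one induction, which counts the sequences of uncorrupted rows after which detection fails. It takes no expectations and uses no convergence theorem. The same count gives a guarantee for the variant that deletes rows between rounds.
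\end{abstract}

\maketitle

\section{Introduction}

Suppose that a vector $\ve{x}^*\in\R^n$ is observed through an overdetermined system $\ve{b}=A\ve{x}^*+\ve{b}_C$, where $A\in\R^{m\times n}$ and the corruption $\ve{b}_C$ has few nonzero entries, of any size. Broken sensors and transmission errors produce data of this kind. Least squares is then unreliable, and a natural remedy is to locate the corrupted equations and discard them.

Haddock and Needell \cite{HN19} do this with the randomized Kaczmarz (RK) method of Strohmer and Vershynin \cite{SV09}. When the rows $\ve{a}_j^T$ of $A$ have unit norm, each RK step draws an index $j$, uniformly and independently, and replaces the iterate $\ve{x}$ by
\[
P_j(\ve{x})=\ve{x}+(b_j-\ve{a}_j^T\ve{x})\,\ve{a}_j .
\]
After a round of such steps, the equations with the largest residuals are marked as suspect. The main results of \cite{HN19}, Theorems 2 and 3 there, bound the probability that repeated rounds mark every corrupted equation.

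Their proof first shows that the corrupted equations have the largest residuals throughout a ball around $\ve{x}^*$, called the \emph{detection horizon}. It then conditions on a round avoiding all corrupted rows, identifies the conditioned process with RK on the consistent subsystem, and applies the mean square convergence theorem of \cite{SV09}. A conditional Markov inequality places the iterate in the ball.

Much of the later work on corrupted systems changes the iteration, for example by using residual quantiles \cite{HNRS22,Ste23}. The detection result \cite[Lemma 3.2]{SHR26} for one such method again combines a horizon, a rate in expectation and a tail inequality. Tail bounds for RK itself are obtained by moment and martingale methods in \cite{ACH+25}. We know of no earlier simplification of the proof in \cite{HN19}.

\subsection{Contribution}

We count the sequences of uncorrupted rows after which detection fails. If the starting point is allowed to vary, this count satisfies an exact recursion, and a quadratic upper bound passes through the recursion in one line. This is Lemma~\ref{lem:count}. Both guarantees of \cite{HN19}, stated together as Theorem~\ref{thm:main}, follow on dividing by the number of all sequences. The complete argument is Appendix~\ref{app:main}, and it cites no other result.

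The two geometric facts we use are not new. The base case of the induction is the detection horizon of \cite[Lemma 1]{HN19} in contrapositive form, and the inductive step uses the Pythagorean identity on which \cite{SV09} rests. Splitting on the first step and comparing with a Lyapunov function is a standard device for Markov chains, and RK is also viewed through its finitely many row sequences in \cite[Section 2.2]{ACH+25}. Our contribution is to apply the induction directly to the number of failures, which makes the intermediate probabilistic statements unnecessary.

\subsection{Notation}

We keep the setting of \cite{HN19}. Norms are Euclidean, $[m]=\{1,\dots,m\}$, and all rows of $A$ have unit norm. The entries of $\ve{b}_C$ are $\epsilon_i$, its support is $I$, and $s=|I|$ satisfies $1\le s<m$. Put $\epsilon^*=\min_{i\in I}|\epsilon_i|$. The rows outside $I$ are called \emph{clean}, and they form the matrix $A_*$. Finally,
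\[
\sigma=\sigma_{\min}(A_*)=\min_{\|\ve{v}\|=1}\|A_*\ve{v}\|,
\qquad
\lambda=m-s-\sigma^2 .
\]
Since $A_*$ has $m-s$ unit rows, $\lambda\ge0$. We use the convention $0^0=1$.

\section{A counting approach for corrupted systems}

We recall the three \emph{multiple round Kaczmarz} methods of \cite{HN19}. Each starts with $S=\emptyset$ and performs $W$ rounds. A round runs $k$ fresh RK steps from $\ve{0}$, reaching a point $\ve{x}$. It then selects $d$ indices $j$ with the largest residuals $|\ve{a}_j^T\ve{x}-b_j|$, with ties broken arbitrarily, and adds them to $S$. At the end, the equations outside $S$ are solved. The methods differ only in which rows are available.

\begin{center}
\medskip
\begin{tabular}{|l|c|c|c|}
\hline
Name & In \cite{HN19} & RK samples from & Selects from\\
\hline
MRKwR (with removal) & Method 2 & $[m]\setminus S$ & $[m]\setminus S$\\
MRKwoR (without removal) & Method 3 & $[m]$ & $[m]$\\
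MRKwoRUS (unique selection) & Method 4 & $[m]$ & $[m]\setminus S$\\
\hline
\end{tabular}
\medskip
\end{center}

A method \emph{succeeds} if, at the end, $I\subset S$ and $\ve{x}^*$ solves the remaining equations.

\subsection{Main Results}

Call a point $\ve{x}$ \emph{separating} if
\[
|\ve{a}_i^T\ve{x}-b_i|>|\ve{a}_j^T\ve{x}-b_j|
\qquad\text{for all } i\in I,\ j\notin I .
\]
Let $N_k(\ve{x})$ be the number of sequences $(j_1,\dots,j_k)$ of clean indices for which $P_{j_k}\circ\dots\circ P_{j_1}(\ve{x})$ is not separating. Our only lemma is deterministic. It and the results after it are proved in the appendix.

\begin{lemma}\label{lem:count}
For every $k\ge0$ and every $\ve{x}\in\R^n$,
\[
N_k(\ve{x})\le\frac{4\lambda^k}{(\epsilon^*)^2}\,\|\ve{x}-\ve{x}^*\|^2 .
\]
\end{lemma}

\begin{theorem}[Haddock and Needell]\label{thm:main}
Let $0<\delta<1$, $d\ge1$ and $W\le\lfloor\frac{m-n}{d}\rfloor$. Let $k\ge0$ be an integer with
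\begin{equation}\label{eq:k}
\Big(1-\frac{\sigma^2}{m-s}\Big)^k\|\ve{x}^*\|^2\le\frac{\delta(\epsilon^*)^2}{4},
\end{equation}
and put $p=(1-\delta)\big(\frac{m-s}{m}\big)^k$.
\begin{enumerate}
\item[(a)] If $d\ge s$, then MRKwoR succeeds with probability at least $1-(1-p)^W$.
\item[(b)] MRKwoRUS succeeds with probability at least
\[
1-\sum_{j=0}^{\lceil s/d\rceil-1}\binom{W}{j}p^j(1-p)^{W-j}.
\]
\end{enumerate}
\end{theorem}

The round length in \cite{HN19} is
\[
k^*=\max\Bigg(0,\Bigg\lceil\frac{\log\big(\delta(\epsilon^*)^2/(4\|\ve{x}^*\|^2)\big)}{\log\big(1-\sigma^2/(m-s)\big)}\Bigg\rceil\Bigg).
\]
Whenever this formula is defined, it gives the least $k$ satisfying \eqref{eq:k}. With $k=k^*$, parts (a) and (b) are exactly Theorems 2 and 3 of that paper.

After a success, at least $m-dW\ge n$ equations remain, all clean. Hence $\ve{x}^*$ is their \emph{only} solution if every $n$ clean rows are linearly independent. Section~\ref{sec:rank} shows that uniqueness does need some additional hypothesis.

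No guarantee for MRKwR is proved in \cite{HN19}, because its rounds are dependent. Deleting rows cannot create a new failing sequence, however, so our count still applies.

\begin{proposition}\label{prop:removal}
Under the hypotheses of Theorem~\ref{thm:main}(a), with $W\ge1$, put
\[
m'=m-(W-1)d,\qquad p'=\frac{(m'-s)^k-\delta(m-s)^k}{(m')^k}.
\]
Then MRKwR succeeds with probability at least $1-(1-p')^W$.
\end{proposition}

This bound is informative only when few rows are deleted. For instance, Bernoulli's inequality gives $p'>0$ if $k(W-1)d<(1-\delta)(m-s)$. Section~\ref{sec:rank} shows that $p'$ cannot be replaced by $p$.

\section{Examples and Comparison}

The examples in this section mark the limits of the statements above. They are not used in the proofs.

\subsection{A System Attaining the Count}

Let $\ve{x}^*=(1,0)$. Take $t\ge1$ clean rows $(1,0)$, $u\ge t$ clean rows $(0,1)$, and one corrupted row $(1,0)$ with right-hand side $-1$. Then $\epsilon^*=2$ and $\lambda=u$. The origin is not separating, since the corrupted residual ties with a clean one there. A clean sequence stays at the origin if it uses only rows $(0,1)$, and otherwise ends at $\ve{x}^*$. Thus $N_k(\ve{0})=u^k$, and Lemma~\ref{lem:count} holds with equality at $\ve{0}$ for every $k$.

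\subsection{A System that Loses Rank}\label{sec:rank}

Let $m\ge5$ be odd and $\ve{x}^*=(1,0,1)$. Take $\ve{a}_1=\ve{a}_2=(1,0,0)$ with $b_1=1$ and $b_2=0$, so that row 2 is corrupted. The other rows are the clean \emph{planar} rows
\[
\Big(0,\ \cos\frac{\pi j}{m-2},\ \sin\frac{\pi j}{m-2}\Big),\qquad 0\le j<m-2 .
\]
Here $s=\epsilon^*=\sigma=1$. Choose $d=1$, $W=m-3$, $\delta=\frac12$ and $k=k^*$. Minimality of $k^*$ gives $(1-\frac1{m-1})^{k^*}>\frac34\cdot\frac1{16}$. Hence $p>\frac3{128}$, and $1-(1-p)^W\to1$ as $m\to\infty$.

No two planar rows are parallel or, since $m$ is odd, orthogonal. Let $\ve{w}$ be the component of the error $\ve{x}-\ve{x}^*$ in their plane. At the start of a round, $\ve{w}$ is a unit vector orthogonal to a planar row. A nonzero vector orthogonal to one planar row is parallel to none, so after each step $\ve{w}$ is again nonzero and orthogonal to a planar row, and $\|\ve{w}\|\le1$. Therefore all planar residuals are less than $1$, and at most one of them vanishes.

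The first coordinate of the iterate is $1$ if row 1 has been used and row 2 has not been used since, and it is $0$ otherwise. By symmetry, it is $0$ at the end of the first round with probability at least $\frac12$. In that event all three methods select the clean row 1. If row 2 is also selected later, the remaining equations leave the first coordinate free. So Theorem~\ref{thm:main} would be false if success required uniqueness.

In the same event, MRKwR gives row 2 residual $0$ in every later round, while at least three planar rows are available. It therefore never removes row 2. Thus MRKwR fails with probability at least $\frac12$, and the bound of Theorem~\ref{thm:main}(a) does not hold for it.

\subsection{Comparison to the Existing Proof}

Lemma~\ref{lem:count} takes the place of three results: Lemmas 1 and 2 of \cite{HN19} and the convergence theorem \cite[Theorem 2]{SV09}. Its proof consists of two displayed estimates. It needs no distances to hyperplanes, conditioned process, iterated expectation or tail inequality. Probability enters only afterwards, as a ratio of two counts and a binomial distribution.

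Working with separating points also removes two small adjustments. Lemma 1 of \cite{HN19} is stated for an open ball and for $d\le s$, whereas Lemma 2 there supplies a closed ball and Theorem 2 needs $d\ge s$. Both mismatches are easy to repair, but neither arises here.

\section{Conclusion}

The detection guarantees of Haddock and Needell follow from a single bound on the number of failing row sequences. That bound is attained, and it survives the deletion of rows. A guarantee for MRKwR after many deletions must rule out the loss of rank seen in Section~\ref{sec:rank}, and we have not pursued this.

\appendix
\section{Proofs of Main Results}

\subsection{The Main Theorem}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
We induct on $k$, for all $\ve{x}$ at once. Write $\ve{v}=\ve{x}-\ve{x}^*$.

If $\ve{x}$ is separating, then $N_0(\ve{x})=0$. Otherwise $N_0(\ve{x})=1$, and $|\ve{a}_i^T\ve{v}-\epsilon_i|\le|\ve{a}_j^T\ve{v}|$ for some $i\in I$ and $j\notin I$. The case $k=0$ then follows from
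\[
\epsilon^*\le|\epsilon_i|\le|\ve{a}_i^T\ve{v}|+|\ve{a}_j^T\ve{v}|\le2\|\ve{v}\| .
\]

For $j\notin I$, the vector $P_j(\ve{x})-\ve{x}^*=\ve{v}-(\ve{a}_j^T\ve{v})\ve{a}_j$ has squared norm $\|\ve{v}\|^2-(\ve{a}_j^T\ve{v})^2$. Grouping sequences by their first index and using the inductive hypothesis gives
\[
N_{k+1}(\ve{x})=\sum_{j\notin I}N_k\big(P_j(\ve{x})\big)
\le\frac{4\lambda^k}{(\epsilon^*)^2}\Big((m-s)\|\ve{v}\|^2-\|A_*\ve{v}\|^2\Big)
\le\frac{4\lambda^{k+1}}{(\epsilon^*)^2}\|\ve{v}\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:count} and \eqref{eq:k} give $N_k(\ve{0})\le\delta(m-s)^k$. So at least $(1-\delta)(m-s)^k$ of the $m^k$ equally likely sequences in a round end at a separating point. The rounds draw their sequences independently, so the number $X$ of rounds ending at a separating point is binomial, with $W$ trials and success probability at least $p$.

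Such a round selects every available corrupted index before any clean one. Hence $I\subset S$ once $X\ge1$ in case (a), and once $X\ge\lceil s/d\rceil$ in case (b). The remaining equations are then clean, so $\ve{x}^*$ solves them. The two stated bounds are these binomial tails at success probability $p$, and the tails are nondecreasing in that probability.
\end{proof}

\subsection{The Extension to Removal}

\begin{proof}[Proof of Proposition~\ref{prop:removal}]
Consider any round, and fix the outcomes of the earlier ones. The round samples from $\ell$ rows, where $\ell\ge m'\ge n+d>s$. At least $(\ell-s)^k$ of its $\ell^k$ sequences are clean, and at most $N_k(\ve{0})\le\delta(m-s)^k$ of those end at a point that is not separating for the original system. So it ends at a separating point with probability at least
\[
\Big(1-\frac{s}{\ell}\Big)^k-\delta\Big(\frac{m-s}{\ell}\Big)^k\ge p',
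\]
since the left side is nondecreasing in $\ell$. As $d\ge s$, such a round removes all surviving corrupted rows. The estimate holds for every history, so the probability that no round ends at a separating point is at most $(1-p')^W$.
\end{proof}

\end{document}
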